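# Anytime Control using Policies of Finite Quantization Density: The Exact Worst-Case Threshold and the Cost of Approaching It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a non-linear plant whose control policy can be evaluated only a random, Markovian number of times per sampling period. A Lyapunov function contracts under the policy and grows by a factor of at most $\alpha$ under zero input. We assume that the policy can be quantized using $D$ cells for each factor $\alpha$ in the Lyapunov function, as is the case for Lipschitz models with a norm-like Lyapunov function. Let $q_{00}$ be the probability that an idle processor stays idle. We give an algorithm which stores $2D$ inputs, looks them up from the measured state, and has finite expected cost whenever $\alpha q_{00}<1$. With black-box access to the model and the policy, this condition is also necessary for a finite worst-case cost. If $D\ge2$ and a busy period can consist of a single evaluation, then, as $\varepsilon=1-\alpha q_{00}\downarrow0$, the optimal worst-case cost is $\exp\{(1+o(1))\log^2(1/\varepsilon)/(2\log\xi)\}$, where $\xi^D=\xi+1$.

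## I. Introduction

A controller that shares its processor with other tasks cannot count on computing a new input at every sampling instant. Anytime control algorithms are designed to use whatever processor time they receive; see [3], [4] for linear plants. For non-linear plants, Quevedo and Gupta [2] proposed spending spare time on a sequence of predicted inputs, which is played back during outages.

Quevedo, Ma and Gupta [1] analyzed this algorithm, called A$_1$, when the number of policy evaluations per step is a Markov chain. Suppose that a Lyapunov function $V$ contracts by $\rho$ under the policy and grows by at most $\alpha$ under zero input. They proved that $\sum_k\mathbf E\{V(x(k))\}$ is bounded by a multiple of $1/(1-\Omega)$, provided that

$$\Omega\triangleq\alpha q_{00}+\alpha\sum_{j\ge2}\Pr\{\Delta=j\}\rho^{j-1}<1. \tag{1}$$

Here $q_{00}$ is the idle-to-idle transition probability, and $\Delta$ is the time between instants at which the buffer is empty. Later works added event triggering [5], multiple control laws [6] and fading channels [7]. However, they too give sufficient conditions for particular algorithms.

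In this note we ask how much of (1) is unavoidable, and what it costs to remove the rest. We add one assumption: $D$ quantization cells suffice for the policy on each shell $\alpha^{\ell-1}<V\le\alpha^\ell$. It follows, for some finite $D$, from the Lipschitz conditions in the robustness analysis of [1] if $V(x)\ge c|x|$. Under this assumption we obtain the following results.

- All terms of (1) except the first can be removed. An algorithm that stores $2D$ inputs and addresses them by the measured state has finite cost whenever $\alpha q_{00}<1$, however close $\rho$ is to one.
- If $\alpha q_{00}\ge1$, then every algorithm with black-box access to the model and the policy has infinite worst-case cost.
- A simple pole such as $1/(1-\Omega)$ does not, in general, survive up to this threshold. Suppose that $D\ge2$ and that a busy period can consist of one evaluation. As $\varepsilon=1-\alpha q_{00}\downarrow0$, the least worst-case cost $J^*$ of such algorithms satisfies
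$$\log J^*\sim\frac{\log^2(1/\varepsilon)}{2\log\xi},\qquad \xi^D=\xi+1,\quad\xi>1.$$
For $D=2$, $\xi$ is the golden ratio. The lower bound allows randomization and unlimited memory. It uses planar Lipschitz plants with many inputs.

Several ingredients come from elsewhere. Quantization density is due to Elia and Mitter [9], and zooming a quantizer out and then in to Brockett and Liberzon [10]. Tables that are updated online have been used in predictive control [11]. Building a barrier far ahead of a moving opponent is how the devil catches the "fool" in Conway's angel problem [12]. Our rule for moving the barrier is a binary search with unequal costs [13], [14]. Hiding information in high-dimensional vectors is standard in oracle complexity [15].

Section II formulates the problem and Section III describes the algorithm. Section IV analyzes the level at which the state is intercepted. Section V contains the upper and lower bounds, and Section VI relates them to earlier results. Section VII treats process noise, Section VIII gives examples, and Section IX concludes.

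*Notation.* $\mathbb N_0=\{0,1,\dots\}$, $|\cdot|$ is the Euclidean norm, $\log$ is the natural logarithm, and $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$. The class $\mathscr K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. All maps and sets are Borel. For real $d>1$, $\xi_d$ is the unique $\xi>1$ with $\xi^d=\xi+1$, or equivalently

$$\xi_d^{-d}+\xi_d^{-(d-1)}=1. \tag{2}$$

## II. Control with a Quantizable Policy and a Random Processor

The plant is

$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^p,\quad k\in\mathbb N_0, \tag{3}$$

with a given initial state $x(0)\neq0$. Our first assumption collects the Lyapunov conditions of [1].

**Assumption 1.** There are a function $V$, a policy $\kappa$, functions $\varphi_1,\varphi_2\in\mathscr K_\infty$ and constants $0<\rho<1<\alpha$ such that, for all $x$,

$$\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\qquad V(f(x,\kappa(x)))\le\rho V(x),\qquad V(f(x,0))\le\alpha V(x).$$

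For $\ell\in\mathbb Z$, define the *shell* $\mathcal S_\ell=\{x:\alpha^{\ell-1}<V(x)\le\alpha^\ell\}$. Under zero input the state climbs by at most one shell per step.

**Assumption 2 (density $D$).** The set $\mathbb R^n\setminus\{0\}$ is partitioned into cells $\mathcal C$, with sample points $\chi_{\mathcal C}$, such that

$$V(f(x,\kappa(\chi_{\mathcal C})))\le\rho V(x),\qquad\forall x\in\mathcal C. \tag{4}$$

Each shell $\mathcal S_\ell$ is covered by a given list $\mathcal L_\ell$ of at most $D$ cells.

No relation is assumed between the values of $\kappa$ on different shells.

**Lemma II.1.** *Let Assumption 1 hold with contraction factor $\rho_0$, and let $V(x)\ge c|x|$ with $c>0$. Suppose that $V$, $\kappa$ and $u\mapsto f(x,u)$ have global Lipschitz constants $\lambda_V,\lambda_\kappa,\lambda_u$. Then, for every $\rho\in(\rho_0,1)$, Assumption 2 holds with a finite $D$.*

*Proof.* For $x\ne0$, let $j$ satisfy $2^{j-1}\le\max_i|x_i|<2^j$. Fix a number of bits $g$, and let the cell of $x$ be specified by $j$ and the integers $\lfloor2^{g-j}x_i\rfloor$. This cell has diameter at most $2^{1-g}\sqrt n\,|x|$. For any sample point $\chi$ in it,

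$$V(f(x,\kappa(\chi)))\le\big(\rho_0+2^{1-g}\sqrt n\,\lambda_V\lambda_u\lambda_\kappa/c\big)V(x),$$

which gives (4) for large $g$. Each exponent $j$ has at most $2^{n(g+1)}$ cells. Since $c|x|\le V(x)\le\lambda_V|x|$, at most $2+\log_2(\alpha\lambda_V\sqrt n/c)$ exponents occur on a shell. ∎

As in [1], $N(k)$ denotes the number of iterations of the control routine that the processor can execute at time $k$.

**Assumption 3.** $\{N(k)\}$ is an irreducible homogeneous Markov chain on $\{0,\dots,\Lambda\}$, $\Lambda\ge1$, with transition matrix $\mathcal Q=[q_{ij}]$ and $N(0)=0$.

A *burst* is a maximal run of times with $N(k)\ge1$. The least number of iterations that a burst can contain is

$$\nu\triangleq\min\{i_1+\dots+i_m:\ m\ge1,\ i_1,\dots,i_m\ge1,\ q_{0i_1}q_{i_1i_2}\cdots q_{i_m0}>0\}. \tag{5}$$

In particular, $\nu=1$ if $q_{01}q_{10}>0$.

**Definition 1.** An *algorithm* is given $\mathcal Q,\alpha,\rho,D,n,p,V$, the cells, the sample points and the lists. It can query $f$ and $\kappa$ only through *iterations*. In one iteration it selects $(\chi,v)$ and receives $\kappa(\chi)$, $f(\chi,\kappa(\chi))$ and $f(\chi,v)$. At time $k$ it observes $x(k)$ and $N(k)$, performs at most $N(k)$ adaptively chosen iterations, and outputs any $u(k)\in\mathbb R^p$. Memory, randomization and all other computation are unrestricted.

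The baseline and sequence-based algorithms of [1], [2] are of this form.

**Definition 2.** For given $\mathcal Q,\alpha,\rho,D$, the *optimal worst-case cost* is

$$J^*\triangleq\inf\ \sup\ \frac1{V(x(0))}\sum_{k=0}^\infty\mathbf E\{V(x(k))\}.$$

The infimum is over algorithms. The supremum is over all $x(0)\ne0$ and all plants and policies, of any dimensions, that satisfy Assumptions 1 and 2.

## III. Table-based Anytime Control Algorithm

The algorithm tabulates the policy on a shell that the state has not yet reached. A completed table is a barrier which the state cannot cross, even if the processor never returns. The barrier is then moved inwards.

Let $x(0)\in\mathcal S_{\ell_0}$. *Table $j$* consists of the inputs $\kappa(\chi_{\mathcal C})$, $\mathcal C\in\mathcal L_{\ell_0+j}$. The plant input is

$$u(k)=\begin{cases}\kappa(\chi_{\mathcal C})&\text{if the cell $\mathcal C$ of $x(k)$ is in a stored table completed before time $k$,}\\0&\text{otherwise.}\end{cases} \tag{6}$$

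With the cells of Lemma II.1, (6) is a memory access addressed by the exponent and leading bits of the measurement. We allow it when $N(k)=0$, just as [1] allows A/D conversion and bit-level buffer operations.

The iterations of each burst are grouped into consecutive *blocks* of $\nu$ iterations, and an incomplete last group is discarded. A block *starts* at the time of its first iteration. A block that starts at $t$ is finished by time $t+\nu-1$.

Suppose that $\alpha q_{00}<1$, and put

$$d=\max\{2,\lceil D/\nu\rceil\},\quad r=\Big\lceil\frac{\log\alpha}{\log(1/\rho)}\Big\rceil,\quad\beta=\max\{\alpha q_{00},\tfrac12\},\quad\Gamma=(2\alpha)^{2\nu+3}.$$

Let $T$ be the least positive integer with

$$(\Gamma T)^d\beta^T\le\tfrac12. \tag{7}$$

For a real deadline $z$, the routine TRIAL$(z)$ fills table $\lceil z\rceil+\nu$, using the next unused blocks as long as they start before time $z$. It *succeeds* as soon as it has used $d$ blocks. It *fails* if fewer than $d$ are available. Fig. 1 gives the complete procedure, which we call Algorithm B.

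> **Step 1:** Record $x(0)$. SET $a\leftarrow0$.
>
> **Step 2:** WHILE TRIAL$(a+T)$ fails, SET $a\leftarrow a+T$. Afterwards, SET $b\leftarrow a+T$.
>
> **Step 3:** WHILE $b-a>1$: SET $z\leftarrow a+\xi_d^{-d}(b-a)$; IF TRIAL$(z)$ succeeds, SET $b\leftarrow z$; ELSE SET $a\leftarrow z$.
>
> **Step 4:** SET $Z\leftarrow b$ and $j\leftarrow\lceil Z\rceil+\nu$. Wait until time $j$.
>
> **Step 5:** Fill table $j-1$ with the next $D$ iterations. Wait $r$ further steps. Erase table $j$, SET $j\leftarrow j-1$, and repeat Step 5.

*Fig. 1. Algorithm B. In Steps 2 and 3, only the table of the latest successful trial and the table under construction are kept.*

The algorithm stores at most $2D$ inputs and never evaluates $f$. Its bookkeeping, including finding $\ell_0$ and registering missed deadlines, can be deferred until the processor is next available.

**Example III.1.** Let $D=2$ and $\nu=1$, so that $\xi_2^{-2}\approx0.382$. For illustration take $T=100$, with single iterations at times $10,20,30,50,55$. The first two complete table $101$. The next deadline is $38.2$, and this trial fails after one iteration. The following deadline is $61.8$, and it is met. The barrier has thus moved from shell $\ell_0+101$ to shell $\ell_0+63$. □

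## IV. Analysis of the Interception Level

In this section $\alpha q_{00}<1$. For later use, we allow an arbitrary value of $N(0)$.

### A. An envelope for the state

Let $j_*=\lceil Z\rceil+\nu$. Put $e(k)=k$ for $k<j_*$, and let $e(k)$ be the value of $j$ at time $k$ thereafter. The process $e$ depends only on the processor availability.

**Lemma IV.1.** *Under Assumptions 1–3, $V(x(k))\le\alpha^{\ell_0+e(k)}$ for all $k$. With $\bar\tau=r+2D/(1-q_{00})$,*

$$\sum_{k=0}^\infty\mathbf E\{\alpha^{e(k)}\}\le\frac{\alpha^{\nu+1}(1+\alpha\bar\tau)}{\alpha-1}\,\mathbf E\{\alpha^Z\}. \tag{8}$$

*Proof.* By (4) and (6), no step multiplies $V$ by more than $\alpha$. This proves the first claim for $k\le j_*$, and table $j_*$ is complete before time $j_*$.

While table $j$ is in use, the set $\{V\le\alpha^{\ell_0+j}\}$ is invariant: states in its top shell contract, and all other states climb by at most one shell. During the $r$ waiting steps of Step 5, tables $j$ and $j-1$ are both in use. Since $\rho^r\le1/\alpha$, the state enters $\{V\le\alpha^{\ell_0+j-1}\}$ and stays there. The first claim follows by induction.

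Every block used in Steps 2 and 3 starts before $Z$, and every missed deadline is at most $Z$. Hence $\{j_*=j\}$ is determined by $N(0),\dots,N(j-1)$. Given the past, the expected wait for a busy time is at most $1+1/(1-q_{00})$. Each pass through Step 5 therefore has conditional expected duration at most $\bar\tau$. Summing the geometric series before and after time $j_*$ bounds the left side of (8) by $(1+\alpha\bar\tau)\mathbf E\{\alpha^{j_*}\}/(\alpha-1)$. ∎

### B. The exponential moment of $Z$

**Lemma IV.2.** *Let Assumption 3 hold, and fix $y\ge0$ and times $t_1,\dots,t_m$. The probability that every block starting before time $y-1$ starts at one of these times is at most $\Gamma^{m+1}(\beta/\alpha)^y$.*

*Proof.* By (5), every burst that begins after time $0$ contains a block. Thus every busy time lies in $[0,2\nu)$ or in $[t,t+2\nu)$, where $t$ is the start of a block. On the stated event, $N$ therefore vanishes on $[0,y-1)$ outside $m+1$ fixed intervals of $2\nu$ integers each. This prescribes at least $y-(2\nu+3)(m+1)$ transitions from $0$ to $0$. Given the past, each has probability at most $q_{00}\le\beta/\alpha<1$. Finally, $\alpha/\beta\le2\alpha$. ∎

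The split in Step 3 is uneven because a success uses $d$ blocks, whereas a failure uses at most $d-1$. By (2), either outcome shortens $[a,b)$ by a factor of at least $\xi_d$ per block. This gives the following bound, which is proved in Appendix A.

**Lemma IV.3.** *Let Assumption 3 hold and put $M=d+\log T/\log\xi_d$. Then*

$$\mathbf E\{\alpha^Z\}\le2\Gamma(\Gamma T)^d(M+1)(2\Gamma)^M\,\xi_d^{M^2/2}. \tag{9}$$

## V. Stability Analysis

### A. Stability with Algorithm B

**Theorem V.1.** *Suppose that Assumptions 1–3 hold and that $\alpha q_{00}<1$. Then Algorithm B gives*

$$\sum_{k=0}^\infty\mathbf E\{V(x(k))\}\le\frac{\alpha^{\nu+2}(1+\alpha\bar\tau)}{\alpha-1}\,\mathbf E\{\alpha^Z\}\,V(x(0))<\infty. \tag{10}$$

*Proof.* Combine Lemmas IV.1 and IV.3 with $\alpha^{\ell_0}<\alpha V(x(0))$. ∎

In [1], a loop is called stochastically stable if $\sum_k\mathbf E\{\varphi(|x(k)|)\}<\infty$ for some $\varphi\in\mathscr K_\infty$. For this weaker notion, no relation between $\alpha$, $\rho$ and $\mathcal Q$ is needed.

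**Corollary V.2.** *Under Assumptions 1–3, Algorithm B can always be tuned to make the loop stochastically stable.*

*Proof.* Irreducibility gives $q_{00}<1$, so $\alpha^\mu q_{00}<1$ for some $\mu>0$. Apply Theorem V.1 to $V^\mu,\alpha^\mu,\rho^\mu$, which have the same shells, and take $\varphi=\varphi_1^\mu$. ∎

### B. Limits for arbitrary algorithms

We construct planar plants, with $V(x)=|x|$, on which a barrier needs $D$ iterations. For $x\ne0$, define the *height* $y(x)=\log_\alpha|x|$ and the angle $\theta(x)=D\arg(x)/(2\pi)$, taken modulo $D$. The *sector* $i(x)\in\mathbb Z/D\mathbb Z$ is the integer nearest to $\theta(x)$, with ties rounded up. Let $\delta(x)\in[0,\frac12]$ be the distance from $\theta(x)$ to the integers.

The cells are the intersections of shells and sectors. Cell $(\ell,i)$ has the sample point with $y=\ell$ and $\theta=i$. Put

$$\psi_\ell(x)=\operatorname{sat}\big(1-2\operatorname{dist}(y(x),[\ell-1,\ell])\big).$$

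This weight equals one on $\mathcal S_\ell$ and is positive only if $\ell-\frac32<y(x)<\ell+\frac12$. At each $x$, it is thus positive for at most one $\ell$ of each parity.

A plant is specified by *keys* $\sigma_{\ell,i}$ in the unit ball of $\mathbb R^P$. Its input is $u=(u_0,u_1)\in\mathbb R^P\times\mathbb R^P$. For $x\ne0$ and $j\in\{0,1\}$, define

$$\kappa_j(x)=\operatorname{sat}(2-4\delta(x))\sum_{\ell\equiv j\ (\mathrm{mod}\ 2)}\psi_\ell(x)\,\alpha^\ell\sigma_{\ell,i(x)}, \tag{11}$$

$$h(x,u)=\max\Big\{\operatorname{sat}(8\delta(x)-1),\ \max_\ell\ \psi_\ell(x)\operatorname{sat}\big(1-2|\alpha^{-\ell}u_{\ell\bmod2}-\sigma_{\ell,i(x)}|\big)\Big\}, \tag{12}$$

$$|f(x,u)|=\alpha\,(\rho/\alpha)^{h(x,u)}|x|,\qquad\theta(f(x,u))=\theta(x)+h(x,u)/4. \tag{13}$$

Set $\kappa(0)=0$ and $f(0,u)=0$. Near the middle of a sector, growth can be slowed only by supplying a local key. Doing so also turns the state towards the next sector, which has different keys.

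**Lemma V.3.** *The plants (11)–(13) satisfy Assumptions 1 and 2. The maps $f$ and $\kappa$ are globally Lipschitz. For fixed $D$ and $\rho$, their Lipschitz constants are bounded uniformly in $P$, in the keys, and in $\alpha$ from any compact subset of $(1,\infty)$.*

*Proof.* Since $h\ge0$, we have $|f(x,u)|\le\alpha|x|$. Let $x$ lie in cell $(\ell,i)$. Then $h(x,u)=1$ whenever $u_{\ell\bmod2}=\alpha^\ell\sigma_{\ell,i}$. The input computed at the sample point has this property, and so does $\kappa(x)$ if $\delta(x)\le\frac14$. If $\delta(x)\ge\frac14$, then $h(x,u)=1$ for every $u$. This verifies both assumptions.

The jumps of $i(x)$ cause no discontinuity, since $\kappa=0$ on the sector boundaries and $h=1$ near them. The functions $y$ and $\delta$ have local Lipschitz constants $O(1/|x|)$, and $\alpha^\ell$ is comparable to $|x|$ wherever $\psi_\ell(x)>0$. Hence $h$ has local Lipschitz constant $O(1/|x|)$ in $(x,u)$, and those of $f$ and $\kappa$ are uniformly bounded for $x\ne0$. Both maps are $O(|x|)$, so the bounds extend across the origin. ∎

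The result of an iteration at $\chi\ne0$ depends only on the keys $\sigma_{\ell,i(\chi)}$ with $\psi_\ell(\chi)>0$. We say that the iteration *reveals* these keys and leaves a *mark* of height $y(\chi)$ in sector $i(\chi)$.

The *ideal loop* is the closed loop started at $x(0)=(1,0)$, with one change. In the plant update, the inner maximum in (12) runs only over the keys revealed so far, an empty maximum being zero. Iterations are answered as before.

**Lemma V.4.** *Fix an algorithm and a horizon $K$. Suppose that, for every $P$, all keys and every value of the algorithm's random seed, the ideal loop satisfies $\sum_{k\le K}\mathbf E\{|x(k)|\}\ge J_0$, where the expectation is over $N$. Then the algorithm has cost at least $J_0/2$ on one of the plants (11)–(13).*

*Proof.* Draw the keys independently and uniformly from the unit ball. Fix a seed and a path $N(0),\dots,N(K)$. In the ideal loop, the history up to the choice of $u(k)$ depends on the keys only through those revealed. Given that history and the revealed keys, the other keys are still uniform.

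At most two unrevealed keys enter (12) at $x(k)$. Each contributes a non-zero term only if it lies in a given ball of radius $\frac12$, which has probability at most $2^{-P}$. Until this happens, the true and ideal loops agree.

Choose $P$ with $2(K+1)(\Lambda+1)^K2^{-P}\le\frac12$. By the union bound, with probability at least $\frac12$ over keys and seed, the loops agree up to time $K$ on all paths of $N$. The true cost, averaged over the keys, is thus at least $J_0/2$. ∎

The next lemma shows that each mark reduces the state by only a constant factor, unless $D$ marks lie close together in its way. Let $\gamma=\log_\alpha(\alpha/\rho)$.

**Lemma V.5.** *Consider a run of the ideal loop up to time $t$ with at most $m$ marks. Put $G=\gamma(4m+1)+2$ and $W=3G$. Suppose that, for each $k\le t$, fewer than $D$ of the marks left up to and including time $k$ have height in $[k-W,k+W]$. Then $|x(t)|\ge\alpha^t(\rho/\alpha)^{4m+1}$.*

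*Proof.* Let $H(k)$ be the sum of the values of $h$ used in the plant updates before time $k$. By (13), $y(x(k))=k-\gamma H(k)$ and $\theta(x(k))=H(k)/4$ modulo $D$. Suppose, for a contradiction, that $H(t)>4m+1$.

For $j=0,\dots,m$, let $k_j<t$ be the last time with $H\le4j+\frac12$. Since $h\le1$, we have $|H(k_j)-4j|\le\frac12$. Hence $x(k_j)$ lies in sector $j$ modulo $D$, and $\delta(x(k_j))\le\frac18$. As $h>0$ at time $k_j$, a revealed key must contribute to (12). So there is a mark $\mathsf m_j$ in that sector, left by time $k_j$, whose height is within $2$ of $y(x(k_j))$. Its height is then within $G$ of $k_j$.

There are at most $m$ marks, so $\mathsf m_j=\mathsf m_{j'}$ for some $j<j'$. This forces $j'\ge j+D$ and $k_{j'}-k_j\le2G$. The marks $\mathsf m_j,\dots,\mathsf m_{j+D-1}$ lie in $D$ different sectors, were left by time $k_{j'}$, and have heights within $3G$ of $k_{j'}$. This contradicts the hypothesis. ∎

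From now on, write

$$\varepsilon=1-\alpha q_{00},\qquad s=\log(1/\varepsilon).$$

In all asymptotic statements, $\mathcal Q$, $\rho$ and $D$ are fixed, $q_{00}>0$, and $\alpha\uparrow1/q_{00}$. Implied constants may depend on $\mathcal Q,\rho,D$.

For an outage of length up to $1/\varepsilon$, probability times growth is of order one. The cost is therefore governed by the number of burst timings that avoid all barriers. Appendix B counts these timings and obtains the following.

**Lemma V.6.** *Let Assumption 3 hold, with $D>\nu$, and put $K=\lceil1/\varepsilon\rceil+1$. Uniformly over algorithms, seeds, $P$ and keys, the ideal loop satisfies*

$$\log\sum_{k\le K}\mathbf E\{|x(k)|\}\ge\frac{s^2}{2\log\xi_{D/\nu}}-O(s\log s).$$

We can now state the main result.

**Theorem V.7.** *Let Assumption 3 hold, and let $J^*$ be the optimal worst-case cost of Definition 2.*

1. *$J^*<\infty$ if and only if $\alpha q_{00}<1$.*
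2. *If $D\le\nu$, then $J^*=\Theta(1/\varepsilon)$ as $\varepsilon\downarrow0$.*
3. *If $D>\nu$, then, as $\varepsilon\downarrow0$,*
$$\frac{s^2}{2\log\xi_{D/\nu}}-O(s\log s)\ \le\ \log J^*\ \le\ \frac{s^2}{2\log\xi_{\lceil D/\nu\rceil}}+O(s\log s).$$
*The leading terms coincide when $\nu$ divides $D$, and hence for every $D\ge2$ when $q_{01}q_{10}>0$.*

*All lower bounds hold already over the plants (11)–(13), with $P$ ranging over the positive integers.*

*Proof.* With probability $q_{00}^k$, the processor is idle up to time $k$. The ideal loop then has $|x(k)|=\alpha^k$. By Lemma V.4, $J^*\ge\frac12\sum_{k\le K}(\alpha q_{00})^k$ for every $K$. Together with Theorem V.1, this proves part 1 and the lower bound in part 2.

If $D\le\nu$, a single block fills a table. Replace Steps 2 and 3 by setting $Z=t_1+1$, where $t_1$ is the first busy time, and let the first block fill table $Z+\nu$. The proof of (10) is unchanged, and $\mathbf E\{\alpha^Z\}=\alpha^2(1-q_{00})/\varepsilon$. This proves part 2.

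For part 3, (7) gives $T=O(s/\varepsilon)$, so that $\log T\le s+O(\log s)$. By (9) and (10),

$$\log J^*\le\frac{\log^2T}{2\log\xi_d}+O(\log T),\qquad d=\lceil D/\nu\rceil,$$

which is the upper bound. The lower bound follows from Lemmas V.4 and V.6. ∎

The large input dimension only serves to make keys hard to guess at bounded Lipschitz constants. One can instead take $P=1$ and replace the factor $2$ in (12) by a sufficiently large number. The same lower bounds then hold with two inputs, but with Lipschitz constants that grow with $K$.

## VI. Relationship to Earlier Stability Conditions

The inequality $\alpha q_{00}<1$ is familiar from scalar linear plants with erasures, where a single deadbeat input cancels all earlier growth; see [8] and [2, Sec. IV-B]. In the i.i.d. analysis of [2] it is a standing assumption, which is supplemented by a condition involving $\rho$. Theorem V.1 shows that, under Assumption 2, it suffices by itself, even when no input achieves more than a slight contraction.

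The gap to (1) is not caused by the analysis in [1]. Consider

$$x(k+1)=\alpha x(k)+u(k),\qquad\kappa(x)=(\rho-\alpha)x,\qquad V(x)=|x|. \tag{14}$$

Both Lyapunov inequalities are equalities here. At the successive instants $k_0=0,k_1,\dots$ when the buffer of A$_1$ is empty, $\mathbf E\{|x(k_i)|\}=\Omega^i|x(0)|$. Thus A$_1$ has infinite cost whenever $\Omega\ge1$. By Lemma II.1 and Theorem V.1, Algorithm B has finite cost for the same plant and policy whenever $\alpha q_{00}<1$.

The extensions in [6], [7] do not close this gap. For one control law, [6] recovers the condition of [5], and its Remark 9 notes that necessary conditions are unavailable. Theorem 1 of [7] reduces to (1) in the setting of [1]; see Remark 2 there.

On the other hand, [1] needs neither Assumption 2 nor a measurement during outages. The value of $D$ in Lemma II.1 is also exponential in $n$. When $\Omega$ is well below one, A$_1$ may therefore be much cheaper than Algorithm B.

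## VII. Robustness to Process Noise

A disturbance can carry the state across a barrier. Periodic restarts deal with this without changing the sufficient condition. Consider $x(k+1)=f(x(k),u(k),w(k))$.

**Assumption 4.** The process $w$ is independent of $N$, and $\bar w\triangleq\sup_k\mathbf E\{|w(k)|\}<\infty$. There is a constant $\lambda$ such that $V(f(x,u,w))\le V(f(x,u,0))+\lambda|w|$ for all $x,u,w$.

The last inequality follows from the Lipschitz conditions of [1], with $\lambda=\lambda_V\lambda_w$.

**Theorem VII.1.** *Suppose that the nominal model $f(\cdot,\cdot,0)$ satisfies Assumptions 1 and 2, that Assumptions 3 and 4 hold, and that $\alpha q_{00}<1$. Then there are constants $R,c_1,c_2$ and a version of Algorithm B, which is restarted every $R$ steps and stores at most $6D$ inputs, such that*

$$\mathbf E\{\varphi_1(|x(k)|)\}\le c_12^{-k/R}V(x(0))+c_2\bar w,\qquad\forall k\in\mathbb N_0.$$

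The proof is given in Appendix C.

## VIII. Case Studies

First take $\Lambda=2$ and $q_{ij}=1/3$ for all $i,j$. The calculation in [1, Sec. VI] shows that (1) is equivalent to $\alpha<(9-6\rho-\rho^2)/(3-\rho)$. For the plant (14), the ranges of $\alpha$ compare as follows.

| $\rho$ | A$_1$ has finite cost if and only if (rounded) | B has finite cost if |
|---|---|---|
| 0.5 | $\alpha<2.30$ | $\alpha<3$ |
| 0.9 | $\alpha<1.33$ | $\alpha<3$ |
| 0.99 | $\alpha<1.03$ | $\alpha<3$ |

Next take the chain with $\Lambda=5$ from [1, Sec. VIII], for which $q_{00}=0.2$. As $\rho\uparrow1$, the bound on $\alpha$ imposed by (1) tends to $1$. Under Assumption 2, the exact worst-case threshold is $\alpha=5$ for every $\rho\in(0,1)$.

Both chains have $\nu=1$. By Theorem V.7, the ratio $\log J^*/\log^2(1/\varepsilon)$ therefore converges to $1/(2\log\xi_D)$ for every $D\ge2$. This limit is approximately $1.039$, $1.778$ and $2.507$ for $D=2,3,4$. For large $D$ it is asymptotic to $D/(2\log2)$.

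## IX. Conclusions

For policies of finite quantization density, black-box anytime control has finite worst-case cost exactly when $\alpha q_{00}<1$. Two moving tables attain this threshold, and a restarted version tolerates process noise. If every burst can fill a table, then the optimal cost has a simple pole at the threshold. Otherwise it grows as $\exp\{\Theta(\log^2(1/\varepsilon))\}$. We have determined the constant in this exponent when $\nu$ divides $D$. In the remaining cases our two bounds differ by the rounding of $D/\nu$, and the exact constant is open.

## Appendix A: Proof of Lemma IV.3

A failed trial in Step 2 uses all the blocks that start in a window of $T$ steps, and there are fewer than $d$ of them. Give each block the weight $\Gamma$. The possible lists of starting times in such a window then have total weight at most $\sum_{m<d}(\Gamma T)^m\le(\Gamma T)^d$. The same bound holds for the $d$ blocks used by the successful trial. By Lemma IV.2 and (7), the first $i$ trials all fail with probability at most $\Gamma2^{-i}$. Hence $Z$ is almost surely finite.

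Call the list of starting times of all blocks used in Steps 2 and 3 the *record*. Deleting the unused blocks does not change any trial. The record therefore determines both $Z$ and the number $i$ of failures in Step 2, and $Z\ge iT$.

The variable $a$ moves only after a failure, and a failed trial uses every remaining block that starts before its deadline. Thus, at every moment, all unused blocks start at or after $a$. At termination, $a\ge Z-1$. Lemma IV.2 with $y=Z$ now shows that a record with $m$ entries satisfies

$$\Pr\{\text{record}\}\,\alpha^Z\le\Gamma^{m+1}\beta^{iT}. \tag{15}$$

It remains to count the entries made in Step 3. Consider the $j$-th block used there. Let $[a,b)$ be the interval in force just after the preceding used block and any success that this block completes. This interval is determined by the earlier entries, and the $j$-th block starts in it.

At least $j-d$ of the earlier blocks of Step 3 belong to finished trials. By (2), a finished trial with $m'$ blocks multiplies the length of the interval by at most $\xi_d^{-m'}$. Consequently,

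$$1<b-a\le T\xi_d^{\,d-j}=\xi_d^{\,M-j}.$$

So $j<M$, and the $j$-th entry has at most $2\xi_d^{M-j}$ possible values. For each outcome of Step 2, the total weight of the lists from Step 3 is at most

$$\sum_{0\le m<M}\ \prod_{j=1}^m2\Gamma\xi_d^{\,M-j}\le(M+1)(2\Gamma)^M\xi_d^{M^2/2}\triangleq F.$$

Summing (15) over all records gives

$$\mathbf E\{\alpha^Z\}\le\Gamma\sum_{i\ge0}\big((\Gamma T)^d\beta^T\big)^i(\Gamma T)^dF\le2\Gamma(\Gamma T)^dF.\qquad∎$$

## Appendix B: Proof of Lemma V.6

Fix the algorithm, its seed and the keys. The marks in the ideal loop are then causal deterministic functions of the path of $N$. Fix a burst that attains the minimum in (5), and let $\pi_0>0$ be the corresponding product of transition probabilities. This *minimal burst* lasts at most $\nu$ steps and leaves at most $\nu$ marks.

Write $\xi=\xi_{D/\nu}$ and $\omega=\xi^{-D/\nu}$. By (2), $1-\omega=\xi^{-(D-\nu)/\nu}$ and $\omega<\frac12$. Put

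$$\eta=1-\frac3{\omega s},\qquad\zeta=\xi\eta^{-(\nu+1)},\qquad M=\Big\lfloor\frac{s-3\log s}{\log\zeta}\Big\rfloor,$$

so that $1/\varepsilon\ge s^3\zeta^M$. Take $W$ from Lemma V.5 with $m=\nu M$. Since $W=O(s)$, we may assume that $\varepsilon$ is so small that $\eta>0$, $M\ge1$ and $s^2>2W+\nu+1$.

*Construction of the paths.* We maintain an interval $[a,b]$, initially $[1,1+1/\varepsilon]$, whose current length is always denoted by $L$. The *load* of a real number $z$ is the number of marks left so far whose heights are within $W$ of $z$. The following round is performed $M$ times.

- **(a)** As long as some $z\in[a,a+\omega L]$ has load at least $D-\nu$, replace $a$ by $a+(\omega+1/s)L$.
- **(b)** Choose any integer $t\in[a,a+L/s]$. Keep the processor idle up to time $t-1$, and start a minimal burst at $t$.
- **(c)** If every point of $[a,b]$ now has load less than $D$, replace the interval by $[a+2L/s,\,b]$. Otherwise replace it by $[a+2L/s,\ a+(\omega-1/s)L]$.

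Because (b) adds at most $\nu$ marks, the following holds between (b) and (c):

$$\text{every point of }[a,a+\omega L]\text{ has load less than }D. \tag{16}$$

*The interval shrinks slowly.* Call a mark *spent* if its height is at distance more than $W$ from $[a,b]$. The intervals are nested, so spent marks remain spent. Consider an update made while $L\ge s^3$, so that $L/s>2W$.

- In (a), the marks counted in the load of $z$ are unspent before the update and spent after it. There are at least $D-\nu\ge1$ of them. The length is multiplied by $1-\omega-1/s\ge\eta\,\xi^{-(D-\nu)/\nu}$.
- In the first case of (c), the length is multiplied by $1-2/s\ge\eta$.
- In the second case of (c), some $z\in[a,b]$ has load at least $D$, and $z>a+\omega L$ by (16). Its marks become spent. The length is multiplied by $\omega-3/s=\eta\,\xi^{-D/\nu}$.

Thus an update that spends $m'$ marks multiplies $L$ by at least $\eta\,\xi^{-m'/\nu}$. As long as only $j$ bursts have occurred, there are at most $\nu j$ marks. Hence there have been at most $\nu j$ updates of type (a) and at most $j$ of type (c). By induction over the updates,

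$$L\ge\varepsilon^{-1}\eta^{(\nu+1)j}\xi^{-j}=\varepsilon^{-1}\zeta^{-j}\ge s^3\zeta^{M-j},\qquad j\le M. \tag{17}$$

In particular, $L\ge s^3$ throughout, and (a) always terminates.

*The state grows on every path.* Let $t_1<\dots<t_M\le K$ be the chosen times. Successive ones differ by at least $s^2>\nu$, so the bursts are separated by idle times.

No marks exist before $t_1$. A time $k$ with $t_j\le k<t_{j+1}$ lies between the left endpoint used in (b) of round $j$ and the right endpoint produced by (c) of that round. On this range, all loads after the $j$-th burst are less than $D$. In the first case of (c) this holds by definition, and in the second it follows from (16). The time $k=t_M$ is also covered by (16). Lemma V.5 therefore gives

$$|x(t_M)|\ge\alpha^{t_M}(\rho/\alpha)^{4\nu M+1}.$$

*Counting.* By (17), round $j+1$ offers at least $\lfloor s^2\zeta^{M-j}\rfloor\ge\zeta^{M-j}$ choices of $t$. There are thus at least $\zeta^{M^2/2}$ sequences $(t_1,\dots,t_M)$. To each one, associate the event that the first $M$ bursts are copies of the minimal burst starting at these times. These events are disjoint, and each has probability at least $\pi_0^Mq_{00}^{t_M}$. Hence

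$$\sum_{k\le K}\mathbf E\{|x(k)|\}\ge\zeta^{M^2/2}\,\pi_0^M\,(\rho/\alpha)^{4\nu M+1}(1-\varepsilon)^K.$$

The product of the last three factors is $e^{-O(s)}$. Since $\log\zeta=\log\xi+O(1/s)$, the logarithm of the first factor is $s^2/(2\log\xi)-O(s\log s)$. ∎

## Appendix C: Proof of Theorem VII.1

Choose $\hat\rho\in(\rho,1)$ and $\hat\alpha\in(\alpha,\alpha^2)$ with $\hat\alpha q_{00}<1$. A shell for $\hat\alpha$ meets at most three shells for $\alpha$. The nominal model therefore satisfies Assumptions 1 and 2 with the parameters $(\hat\alpha,\hat\rho,3D)$, and we run Algorithm B with these. By (8) and (9), $\mathbf E\{\hat\alpha^{e(k)}\}\to0$ for each initial state of the chain. Fix $R$ such that

$$\mathbf E\{\hat\alpha^{1+e(R)}\mid N(0)=i\}\le\tfrac12,\qquad\forall i. \tag{18}$$

Every $R$ steps, erase the tables and restart from the current state. If that state is zero, apply zero input until the next restart.

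Consider one such frame, with time counted from its beginning. Put $v=V(x(0))$ and $S=\lambda\sum_{k<R}|w(k)|$. By (4), (6) and Assumption 4,

$$V(x(k))\le\hat\alpha^R(v+S),\qquad0\le k\le R. \tag{19}$$

For $v>0$, let $v_0=\hat\alpha^{\ell_0-R-1}$ and $c=\min\{\hat\alpha-\alpha,\hat\rho-\rho\}$.

Suppose first that $v>0$ and $S\le cv_0$. From a state with $V\ge v_0$, a perturbed step multiplies $V$ by at most $\hat\alpha$, and by at most $\hat\rho$ if a table entry is applied. From a state with $V<v_0$, it leads to $V\le\hat\alpha^{\ell_0-R}$. All table indices used in the frame are at least $-R$. The growth, invariance and descent arguments of Lemma IV.1 therefore remain valid, and $V(x(R))\le\hat\alpha^{1+e(R)}v$.

In the remaining cases, either $v=0$ or $v\le\hat\alpha^{R+1}S/c$. Then (19) gives $V(x(R))\le c'S$ for a constant $c'$. Hence, in all cases,

$$V(x(R))\le\hat\alpha^{1+e(R)}v+c'S.$$

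The value $v$ depends only on earlier values of $N$ and $w$. Given the state of the chain at the start of the frame, it is therefore independent of $e(R)$. Returning to absolute time and using (18), we obtain

$$\mathbf E\{V(x((i+1)R))\}\le\tfrac12\mathbf E\{V(x(iR))\}+c'\lambda R\bar w.$$

Iterating this inequality, and using (19) within frames together with $\varphi_1(|x|)\le V(x)$, proves the theorem. ∎
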